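# The Price of Estimating the Arm Group Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a neural bandit with an arm group graph, rewards depend on the $k$-th power of an adjacency matrix that must be estimated from contexts. Qi, Ban and He (2022) state a regret bound $\widetilde O((d+\Lambda k)\sqrt T)$, where $d$ is the effective dimension of the features and $\Lambda$ is their Lipschitz constant in that matrix power. We determine the minimax regret over all fixed feature maps with the properties on which their analysis rests. Up to logarithmic factors, it is

$$\sqrt{\Gamma T},\qquad \Gamma=d+\frac{\Lambda^2d}{k}+\Big(\frac{\Lambda^2d^2k}{\nu}\Big)^{1/3}.$$

Here $\nu=N$ if the $N$ groups draw their contexts independently, and $\nu=1$ if they may be dependent. The bounds match for $d\ge2$, $T\ge kN$ and large $N\ge\Gamma$. Thus the exponent of $k$ can be lowered from $1$ to $1/6$, and no further. On the other hand, at $k=1$ the graph error and the dimension multiply, so these properties do not imply the additive bound. For features that read only one row of the matrix, as the original network does, we recover and improve the stated rate when $N\ge d$. Our lower bounds use constructed feature maps, not the gradients of that network.

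## 1 Introduction

Arms in a contextual bandit often come in groups, such as movie genres, and related groups tend to have related rewards. Qi, Ban and He [1] model this with an arm group graph, whose edge weights compare the context distributions of the groups. Their algorithm, AGG-UCB, estimates the graph from the observed contexts and aggregates over $k$ hops before predicting a reward.

Their regret bound has two parts. Learning the reward costs $\widetilde O(d\sqrt T)$, and learning the graph costs $\widetilde O(\Lambda k\sqrt T)$. The first part is familiar from kernel bandits. The second is particular to this model, and [1] gives no lower bound for it. Is the dependence on $k$ necessary, and can the two parts be paid for separately?

We answer both questions under the three properties used in [1]: rewards are linear in a feature map, the features are Lipschitz in the graph, and their effective dimension is bounded. The graph error turns out to have two components. One is a single scalar, the top eigenvalue of the aggregation matrix. Its uncertainty grows like $\sqrt k$, but rewards can resolve part of it. The other is high-dimensional. It shrinks like $1/\sqrt k$, but it can conceal a misspecification of the rewards.

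Our contributions are the following.

- We give an algorithm, Curve-UCB, with regret $\widetilde O(\sqrt{\Gamma T})$ whenever $T\ge k\nu$ (Theorem 5.4).
- We prove a lower bound that matches up to logarithms for $d\ge2$, $T\ge kN$ and large $N\ge\Gamma$ (Theorem 5.8). It needs only two distinct contexts and an RBF kernel.
- We deduce that no learner achieves $\widetilde O((d+\Lambda k)\sqrt T)$ under these three properties alone, even with one hop and independent groups (Corollary 5.9).
- For features that read one row of the aggregation matrix, we prove an upper bound in terms of $\Lambda/\sqrt N$. With enough groups and rounds, it is tight up to logarithms for $k=1$, and for every $k$ when $\Lambda\le\sqrt N$ (Theorem 5.10).

Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 contains the proofs, and Section 6 concludes.

## 2 Related Works

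With known features and finitely many arms, level-based algorithms achieve regret $\widetilde O(\sqrt{dT})$ [3, 4, 5]. Neural bandits use network gradients as features [6], and Ma and Scarlett [7] study general lower bounds for a known kernel. Spectral bandits [8], graph neural network bandits [9] and Laplacian kernelized bandits [10] use graphs that are given to the learner. Estimating similarities from contexts goes back to Deshmukh, Dogan and Scott [11]. The factor $k$ in [1] is the usual stability constant of a $k$-th power filter [12].

A wrong graph makes the reward model misspecified. An error $\varepsilon$ in a $d$-dimensional linear model can cost about $\varepsilon\sqrt d$ per round [13, 14], and algorithms that tolerate such errors are known [15, 16, 17]. Combining that cost with the graph error rate of [1] gives $\widetilde O((1+\Lambda k)\sqrt{dT})$, which Theorem 5.4 improves. The known lower bounds do not apply directly, because here the learner keeps observing contexts that carry information about the error.

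We borrow several tools. Our base learner is the level scheme of [3, 4, 5], whose tolerance to misspecification was shown in [15]. Combining learners through upper confidence bounds follows [18]. The cube-root tradeoff and the tent functions are familiar from Lipschitz bandits [19], and the use of nearly orthogonal features comes from [13, 14]. We hide the graph error by moment matching [20, 21], using a property of sums of uniform variables known from dithered quantization [22].

## 3 Problem Definition and Notation

There are $N$ arm groups. As in the analysis of [1], each group offers one arm per round. The context vectors $(x_{1,t},\dots,x_{N,t})$ are i.i.d. over rounds, with an unknown law. We consider two settings.

- In the *independent setting*, the $N$ contexts of a round are independent, and we put $\nu=N$. This is implicit in Lemma 5.4 of [1].
- In the *general setting*, their joint law is arbitrary, and we put $\nu=1$. This covers contexts built from a common user.

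Let $\kappa$ be a known kernel with $\kappa(x,x)\le1$ and feature map $\phi$. The arm group graph has adjacency matrix

$$A_{ij}=\frac1N\langle\mu_i,\mu_j\rangle,\qquad \mu_c=\mathbb E\,\phi(x_{c,t}).$$

After seeing the contexts, the learner picks $c_t$ and receives $r_t=h(c_t,x_{c_t,t})$ plus independent $\mathcal N(0,1)$ noise. Its regret is

$$R(T)=\mathbb E\sum_{t\le T}\Big[\max_c h(c,x_{c,t})-h(c_t,x_{c_t,t})\Big].$$

The learner knows an integer $k\ge1$, an integer $d\ge1$, a number $\Lambda>0$, and a measurable map $g(B,c,x)$ into a Euclidean space. The argument $B$ ranges over symmetric $N\times N$ matrices with operator norm $\|B\|_2\le1$.

**Assumption 3.1.**

1. *Linear rewards.* For some unknown $\theta$ with $\|\theta\|\le1$, we have $h(c,x)=\langle g(A^k,c,x),\theta\rangle\in[-1,1]$.
2. *Lipschitz features.* $\|g(B,c,x)-g(B',c,x)\|\le\Lambda\|B-B'\|_2$.
3. *Effective dimension.* For each $B$ and each list of at most $T$ vectors $g_i=g(B,c_i,x_i)$, we have $\log\det(I+\sum_i g_ig_i^\top)\le d\log(1+T)$.

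These correspond to Lemma 5.1, the Lipschitz step of Lemma 5.4, and the effective dimension of Theorem 5.5 in [1]. There $g$ is the scaled network gradient. We idealize it as a fixed map, and set the norm bound and the regularizer to one. The regret bound of [1] then reads $\widetilde O((d+\Lambda k)\sqrt T)$.

The minimax regret is

$$R^*(T)=\sup_{\kappa,g}\ \inf_{\text{learner}}\ \sup_{\text{context law},\,\theta}R(T),$$

subject to Assumption 3.1. We write $\ell=\log(2NT)$ and

$$\Gamma=d+\Lambda^2d/k+(\Lambda^2d^2k/\nu)^{1/3}.$$

The letter $C$ denotes an absolute constant that may change from line to line.

## 4 Proposed Curve-UCB Framework

### 4.1 Overview

Curve-UCB estimates a one-parameter curve of matrices that passes close to $A^k$. It cuts the plausible part of the curve into cells, runs one learner per cell, and lets the rewards decide among them. For sufficiently large absolute constants $C_0,C_1,C_2$, chosen in this order, put

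$$R_n=\frac{C_0\ell\sqrt{kT/\nu}}{n},\qquad \varepsilon_n=\frac{C_0\Lambda\ell\sqrt{T/k}}{n},\qquad M=\Big\lceil\Big(\frac{\Lambda^2k}{\nu d}\Big)^{1/3}\Big\rceil,$$

$$\beta_s=C_1\sqrt\ell\,(2^{-s}+\varepsilon_n\sqrt d),\qquad \rho(q)=C_2\ell^2\sqrt{dq}.$$

> **Algorithm 1: Curve-UCB**
>
> Play any arm in round 1. For $n=1,2,4,\dots$, run the following epoch on rounds $n+1,\dots,\min(2n,T)$.
>
> 1. From the first $n$ rounds, compute $\widehat B(\cdot)$ and $\hat z$ (Section 4.2).
> 2. Split $[\hat z-R_n,\hat z+R_n]\cap[0,1]$ into $M$ equal cells. Start a fresh learner for each cell (Sections 4.3 and 4.4).
> 3. Give learner $j$ the index $(S_j(q)+\rho(q))/q$, where $q$ is its number of calls so far and $S_j(q)$ is their total reward. The index is $+\infty$ if $q=0$.
> 4. In each round, before looking at the contexts, call a learner of largest index and let it choose the arm.

### 4.2 Arm Group Graph Estimation

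Let $\hat\mu_c=\frac1n\sum_{t\le n}\phi(x_{c,t})$ and $\widehat A_{ij}=\langle\hat\mu_i,\hat\mu_j\rangle/N$. The estimator in Section 5 of [1] pairs only contexts from the same round. We do not use it, because for an RBF kernel its diagonal equals $1/N$ for every context law.

Let $\psi$ be $0$ on $[0,0.8]$, linear on $[0.8,0.9]$, and $1$ on $[0.9,1]$. For $z\in[0,1]$, define

$$F_z(y)=(1-\psi(y))\,y^{2k}+z\,\psi(y),\qquad \widehat B(z)=F_z(\widehat A^{1/2}),\qquad \hat z=\|\widehat A\|_2^k .$$

Then $\|\widehat B(z)\|_2\le1$ and $\|\widehat B(z)-\widehat B(z')\|_2\le|z-z'|$.

### 4.3 Cell-Aware Arm Embedding

Fix a cell $\mathcal I=[z_0,z_0+\delta]$ and put $\eta=\Lambda\delta$. For an arm $(c,x)$, the function $G(z)=g(\widehat B(z),c,x)$ is $\Lambda$-Lipschitz, so it is the integral of its derivative. We embed the arm as

$$y(c,x)=\big(G(z_0),\ \sqrt\delta\,G'|_{\mathcal I}\big),$$

where the second component lies in the vector-valued space $L^2(\mathcal I)$. This makes the uncertainty within a cell part of a linear model. Treating it as misspecification would cost an extra factor $\sqrt d$.

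### 4.4 Reward Estimation and Arm Pulling

Let $J$ be the largest positive integer with $2^{-J}\ge\max(2\eta,n^{-1/2})$, or $0$ if there is none. A cell learner keeps disjoint sets of past calls $\Psi_1,\dots,\Psi_J$, and operators $V_s=I+\sum_{\tau\in\Psi_s}y_\tau y_\tau^\top$. When called, it starts with all arms active and does the following for $s=1,\dots,J$.

1. If an active arm has width $\|y\|_{V_s^{-1}}>2^{-s}$, play it, add the call to $\Psi_s$, and stop.
2. Otherwise, estimate each active arm by $\hat h=\langle y,V_s^{-1}\sum_{\tau\in\Psi_s}r_\tau y_\tau\rangle$. Deactivate the arms whose estimate is more than $2\beta_s$ below the largest.

If it passes all levels, it plays any active arm.

## 5 Theoretical Analysis

We use two standard facts. The first is Bernstein's inequality in a Hilbert space [23]. If $Y_1,\dots,Y_n$ are i.i.d. and centered, with $\|Y_i\|\le2$ and $\mathbb E\|Y_i\|^2\le v$, then with probability at least $1-2e^{-2\ell}$,

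$$\Big\|\frac1n\sum_iY_i\Big\|\le C\big(\sqrt{v\ell/n}+\ell/n\big).\tag{1}$$

The second is that, for symmetric matrices $X,X'$,

$$\|F(X)-F(X')\|_F\le\operatorname{Lip}(F)\,\|X-X'\|_F.\tag{2}$$

Indeed, in terms of eigenpairs, the square of the left side is $\sum_{i,j}(F(\lambda_i)-F(\lambda'_j))^2\langle u_i,u'_j\rangle^2$.

### 5.1 Upper Confidence Bound

#### 5.1.1 Bounding the graph estimation error

**Lemma 5.1.** *Let $T\ge k\nu$ and $n\le T$. With probability at least $1-T^{-2}$, there is $z^*\in[0,1]$ such that*

$$F_{z^*}(A^{1/2})=A^k,\qquad |z^*-\hat z|\le R_n,\qquad \Lambda\|\widehat B(z^*)-A^k\|_2\le\varepsilon_n .$$

**Proof.** Let $\Phi_t$, $\Phi$ and $\widehat\Phi$ have rows $\phi(x_{c,t})/\sqrt N$, $\mu_c/\sqrt N$ and $\hat\mu_c/\sqrt N$. Each has Frobenius norm at most one, and $A=\Phi\Phi^\top$. Let $\sigma,\hat\sigma$ be the top singular values of $\Phi,\widehat\Phi$. Put

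$$E=\widehat\Phi-\Phi,\qquad \alpha=1-\sigma,\qquad \alpha_0=1-\max(\sigma,\hat\sigma).$$

The contexts have small variance when $\sigma$ is close to one:

$$\mathbb E\|\Phi_t-\Phi\|_F^2\le1-\|\Phi\|_F^2\le2\alpha .$$

By (1), $\|E\|_F\le C(\sqrt{\alpha\ell/n}+\ell/n)$. Hence $\alpha\le\alpha_0+\|E\|_F\le\alpha_0+\alpha/2+C\ell/n$, and so

$$e^{-k\alpha_0}\sqrt\alpha\le C\big(k^{-1/2}+\sqrt{\ell/n}\big).\tag{3}$$

Restrict to the span of the $\mu_c$ and $\hat\mu_c$. Let $X=\begin{pmatrix}0&\Phi\\ \Phi^\top&0\end{pmatrix}$, and define $\widehat X$ in the same way from $\widehat\Phi$.

*Choice of $z^*$.* Take $z^*=\sigma^{2k}$ if $\sigma\ge3/4$, and $z^*=\hat z$ otherwise. All singular values of $\Phi$ after the first are at most $1/\sqrt2$, where $\psi$ vanishes. In both cases, therefore, $F_{z^*}(A^{1/2})=A^k$ and $z^*\le e^{-k\alpha_0}$.

*Distance to the curve.* We have

$$\operatorname{Lip}(F_z)\le10z+(2k+10)\,0.9^{2k-1}\le C(z+1/k).$$

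Extend $F_z$ to an even function. Then $F_z(A^{1/2})$ is the upper left block of $F_z(X)$. By (2) and (3),

$$\|\widehat B(z^*)-A^k\|_2\le C(e^{-k\alpha_0}+1/k)\|E\|_F\le C\big(\sqrt{\ell/(kn)}+\ell/n\big).$$

This is at most $\varepsilon_n/\Lambda$, because $n,k\le T$.

*Position on the curve.* We may assume $\sigma\ge3/4$. We claim that

$$|\hat\sigma-\sigma|\le C\big(\sqrt{\alpha\ell/(\nu n)}+\ell/n\big).\tag{4}$$

For $\nu=1$, this follows from $|\hat\sigma-\sigma|\le\|E\|_F$.

For $\nu=N$, let $u,v$ be the top singular vectors of $\Phi$. The second eigenvalue of $X$ is at most $\sqrt{1-\sigma^2}<2/3$, so the gap is at least $1/12$. On a unit vector at angle $\omega$ from $(u,v)/\sqrt2$, the quadratic form of $\widehat X$ is at most

$$\sigma-\tfrac1{12}\sin^2\omega+\langle u,Ev\rangle+2\|E\|_F|\sin\omega|.$$

Maximizing over $\omega$, and using $\hat\sigma\ge\langle u,\widehat\Phi v\rangle$, gives

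$$0\le\hat\sigma-\sigma-\langle u,Ev\rangle\le12\|E\|_F^2\le C\ell/n .$$

The last step also uses $\|E\|_F\le2$. Since $u_c=\langle\mu_c,v\rangle/(\sigma\sqrt N)$, we have $u_c^2\le2/N$. The groups are independent, so

$$\operatorname{Var}\langle u,\Phi_tv\rangle\le\frac2N\,\mathbb E\|\Phi_t-\Phi\|_F^2\le\frac{4\alpha}N .$$

A second application of (1) proves (4).

Finally, (3) and (4) give

$$|\hat z-z^*|\le2ke^{-k\alpha_0}|\hat\sigma-\sigma|\le C\big(\sqrt{k\ell/(\nu n)}+k\ell/n\big).$$

This is at most $R_n$, because $n,k\nu\le T$. The two applications of (1) fail with total probability at most $T^{-2}$. ∎

#### 5.1.2 Bounding the error within a cell

Call a cell *correct* if it contains $z^*$.

**Lemma 5.2.** *On the event of Lemma 5.1, a correct cell has a parameter $w$ with $\|w\|\le\sqrt2$ and $|h(c,x)-\langle y(c,x),w\rangle|\le\varepsilon_n$ for all arms. Moreover, any $q\le T$ embedded arms satisfy*

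$$\log\det\Big(I+\sum_{i\le q}y_iy_i^\top\Big)\le d\ell+q\eta^2 .$$

**Proof.** Take $w=(\theta,\ \delta^{-1/2}\mathbf 1_{[z_0,z^*]}\theta)$. Then

$$\langle y,w\rangle=\langle G(z_0),\theta\rangle+\int_{z_0}^{z^*}\langle G'(z),\theta\rangle\,dz=\langle G(z^*),\theta\rangle,$$

which is within $\varepsilon_n$ of $h$ by Lemma 5.1.

The second component of $y$ has norm at most $\eta$. So the Gram matrix of the $y_i$ is $K_1+K_2$, where $K_1$ obeys Assumption 3.1(3) and $\operatorname{tr}K_2\le q\eta^2$. Now use $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2$. ∎

**Lemma 5.3.** *On the event of Lemma 5.1, run the learner of a correct cell on fresh rounds. With probability at least $1-T^{-2}$, for every $q\le n$, the total gap between the best and the chosen mean rewards in its first $q$ calls is at most*

$$C\ell^2\sqrt{dq}+q\zeta,\qquad\text{where }\ \zeta=C\sqrt\ell\,(\eta+\varepsilon_n\sqrt d).$$

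**Proof.** Each addition to $\Psi_s$ raises $\log\det V_s$ by at least $\log(1+4^{-s})\ge4^{-s}/2$. For $s\le J$ we have $\eta^2\le4^{-s}/4$. Lemma 5.2 therefore gives

$$|\Psi_s|\le4^{s+1}d\ell.\tag{5}$$

Consider an arm $y$ estimated at level $s$. Its estimate is $\sum_{\tau\in\Psi_s}a_\tau r_\tau$, where $a_\tau=\langle y,V_s^{-1}y_\tau\rangle$ and $\sum a_\tau^2\le4^{-s}$. The error has three parts.

- Regularization contributes $|\langle y,V_s^{-1}w\rangle|\le\sqrt2\cdot2^{-s}$.
- Misspecification contributes at most $\varepsilon_n(1+\sum|a_\tau|)\le\varepsilon_n(1+2\sqrt{d\ell})$, by (5).
- Noise contributes a conditionally Gaussian variable of variance at most $4^{-s}$.

To justify the last point, give each level its own independent noise sequence. This does not change the law of the run. The sets $\Psi_s$, the arms played in them, and the arms active on reaching level $s$ depend only on the contexts and on the noise of lower levels. The coefficients $a_\tau$ are thus independent of the noise of level $s$.

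By a union bound over calls, arms and levels, every level-$s$ estimate has error at most $\beta_s$ with the stated probability. Then a best arm is never deactivated, and every arm that survives level $s$ has gap at most $4\beta_s$. Before level 1, all gaps are at most $2\le4\beta_0$. The total gap is therefore at most

$$C\sqrt\ell\sum_{s\le J}2^{-s}\min(q,4^{s+1}d\ell)+Cq\sqrt\ell\,(2^{-J}+\varepsilon_n\sqrt d).$$

Bound each minimum by the geometric mean of its arguments. The claim follows from $J\le\ell$ and $2^{-J}\le2\max(2\eta,n^{-1/2})$. ∎

### 5.2 Regret Bound

**Theorem 5.4.** *Under Assumption 3.1, if $T\ge k\nu$, then Curve-UCB has regret*

$$R(T)\le C\ell^4\sqrt{\Gamma T}.$$

**Proof.** Fix an epoch with $n'\le n$ rounds, and let $V=\mathbb E\max_ch(c,x_{c,t})$. The regret of the epoch is $\mathbb E[n'V-\sum_tr_t]$.

A learner is selected before the contexts are seen. We may therefore give each learner its own independent sequence of contexts and noises, consumed as it is called. Let $j^*$ be a correct cell. Lemmas 5.1 and 5.3, Hoeffding's inequality and Gaussian tail bounds show that, with probability at least $1-CT^{-2}$,

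$$S_{j^*}(q)\ge q(V-\zeta)-\rho(q)\quad\text{for all }q\le n,$$

and every reward in the epoch is at least $-C\sqrt\ell$.

On this event the index of $j^*$ is always at least $V-\zeta$. If learner $j$ is called $q_j\ge1$ times, its index just before its last call is also at least $V-\zeta$. Thus

$$S_j(q_j-1)\ge(q_j-1)(V-\zeta)-\rho(q_j),$$

and $q_jV-S_j(q_j)\le q_j\zeta+C\rho(q_j)$. Summing over $j$ and using Cauchy–Schwarz,

$$n'V-\sum_tr_t\le n\zeta+C\ell^2\sqrt{Mdn}.$$

The left side has second moment at most $CT^2$, so the failure event contributes $O(1)$ to its expectation.

Since $\eta\le2\Lambda R_n/M$, the regret of the epoch is at most

$$C\ell^3\sqrt T\Big(\sqrt{Md}+\frac{\Lambda\sqrt{k/\nu}}M+\Lambda\sqrt{\frac dk}\Big)\le C\ell^3\sqrt{\Gamma T}.$$

There are $O(\ell)$ epochs. ∎

### 5.3 Regret Lower Bound

In this subsection $d\ge2$, $T\ge kN$, and $N\ge N_0$ for a large absolute constant $N_0$.

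We use two contexts $x^0,x^1$ with $\kappa(x^i,x^i)=1$ and $\kappa(x^0,x^1)=1/2$. For example, take two orthonormal vectors and the RBF kernel $2^{-\|x-x'\|^2/2}$. If group $c$ shows $x^1$ with probability $p_c$, the adjacency matrix is given by

$$N\,A(p)_{ij}=1-\frac{p_i+p_j}2+p_ip_j=\frac34+\Big(\frac12-p_i\Big)\Big(\frac12-p_j\Big).\tag{6}$$

Put $p_0=1/(8k)$, so that $1/(p_0(1-p_0))\le10k$. All features below lie in the unit ball of $\mathbb R^d$, so Assumption 3.1(3) holds automatically.

**Lemma 5.5.** *Consider $K\ge2$ priors over instances with the same feature map. Under prior $a$, suppose that group $a$ always has mean reward $\Delta$ and all other groups have mean reward $0$. Suppose also that the law of the whole context sequence is within total variation $1/8$ of a fixed law $Q$. If $\Delta\le\frac14\sqrt{K/T}$, then every learner has regret at least $\Delta T/4$ on some instance.*

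**Proof.** Let $T_a$ count the plays of group $a$. Let $\mathbb E_0$ refer to contexts drawn from $Q$ and rewards of mean zero.

Under prior $a$, first replace the context law by $Q$. This changes the law of the history by at most $1/8$ in total variation. Then set the mean of group $a$ to zero. By the chain rule and Pinsker's inequality, this changes it by at most $\frac\Delta2\sqrt{\mathbb E_0T_a}$. Averaging over $a$ gives

$$\frac1K\sum_a\frac{\mathbb E_aT_a}T\le\frac1K+\frac18+\frac\Delta2\sqrt{\frac TK}\le\frac34 .$$

The regret under prior $a$ is $\Delta(T-\mathbb E_aT_a)$. ∎

#### 5.3.1 Hiding information in the graph

We want the graph to encode the best group without the contexts revealing it. A fixed small change in each group would not do, because the learner could pool evidence from all $N$ groups. We use the fractional part of a random change instead. Put

$$m=\lceil4\log_2N\rceil,\qquad b=\frac1{8m\sqrt{kT}}.$$

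**Lemma 5.6.** *For every phase $\varphi\in\mathbb R$ there is a prior $\Pi_\varphi$ supported on*

$$\{p_0+bu:\ |u|\le m/2,\ u\equiv\varphi \ (\mathrm{mod}\ 1)\}\subset[0,1/(4k)]$$

*with the following property. Draw $p\sim\Pi_\varphi$ and then $T$ independent Bernoulli$(p)$ coins. For any two phases, the resulting laws of the coins are within total variation $2/N^2$.*

**Proof.** Let $U_1,\dots,U_{m-1}$ be independent and uniform on $[-\frac12,\frac12)$. Let $U_m$ be the point of this interval for which $\sum_iU_i\equiv\varphi\pmod1$, and set $p=p_0+b\sum_iU_i$.

Any $m-1$ of the $U_i$ are independent and uniform. A monomial of degree below $m$ involves at most $m-1$ of them. Hence the moments of order below $m$ of

$$\vartheta=\frac{p-p_0}{\sqrt{p_0(1-p_0)}}$$

do not depend on $\varphi$. Also, $\vartheta^2\le10k(bm/2)^2\le1/T$.

Let $\chi_t$ be coin $t$, standardized under Bernoulli$(p_0)$. The density of the coins relative to Bernoulli$(p_0)^{\otimes T}$ is $\mathbb E_\varphi\prod_t(1+\vartheta\chi_t)$, where the expectation is over $\vartheta$. Products of distinct $\chi_t$ are orthonormal. The squared $L^2$ distance between two such densities is therefore

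$$\sum_{j\ge m}\binom Tj\big(\mathbb E_\varphi\vartheta^j-\mathbb E_{\varphi'}\vartheta^j\big)^2\le\sum_{j\ge m}\frac4{j!}\le\frac8{m!}\le\frac{16}{N^4}.$$

Total variation is at most half the $L^2$ distance. ∎

Although the contexts do not reveal the phases, the matrix $A^k$ does.

**Lemma 5.7.** *Let all coordinates of $p$ and $p'$ be within $bm/2$ of $p_0$. If $|p_c-p'_c|\ge b/2$ for at least $N/4$ groups, then*

$$\|A(p)^k-A(p')^k\|_2\ge b/100 .$$

**Proof.** Write $A=A(p)$, $A'=A(p')$, $f=\frac12\mathbf 1-p$ and $f'=\frac12\mathbf 1-p'$. By (6),

$$\|A-A'\|_2=\frac{\|ff^\top-f'f'^\top\|_2}N\ge\frac{\|f-f'\|\,\|f+f'\|}{2N}\ge\frac b{16}.$$

The matrix $A$ has rank at most two. Let $\lambda_1\ge\lambda_2\ge0$ be its top eigenvalues. Testing on $\mathbf 1$ gives $\lambda_1\ge1-1/(4k)$, so $\|A^k\|_2\in[3/4,1]$. Testing on $\mathbf 1^\perp$ gives $\lambda_2\le(bm/2)^2$.

The map $\mathsf r(B)=B/\|B\|_2^{1-1/k}$ is $4$-Lipschitz on $\{B:3/4\le\|B\|_2\le1\}$, and $\|A-\mathsf r(A^k)\|_2\le\lambda_2$. The same bounds hold for $A'$. Hence

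$$b/16\le4\|A^k-A'^k\|_2+b^2m^2/2 .$$

For $N\ge N_0$ we have $bm^2\le m/(8\sqrt N)\le1/24$, which proves the claim. ∎

#### 5.3.2 Combining three constructions

**Theorem 5.8.** *Let $d\ge2$, $N\ge N_0$ and $T\ge kN$. In both settings,*

$$R^*(T)\ge\frac{\sqrt{\min(\Gamma,N)\,T}}{C(\log N)^{3/2}} .$$

**Proof.** We give one construction for each term of $\Gamma$. Groups that are not mentioned have feature zero.

*(i) The term $d$.* Let $K=\min(d,N)$ and $\Delta=\frac14\sqrt{K/T}$. Use a fixed context law and the features $g(B,c,x)=\Delta e_c$ for $c\le K$. Instance $a$ has $\theta=e_a$. Lemma 5.5 gives regret at least $\sqrt{KT}/16$.

*(ii) The term $(\Lambda^2d^2k/\nu)^{1/3}$.* Let $M_0=\lfloor(\Lambda^2k/(\nu d))^{1/3}\rfloor$. If $M_0=0$, this term is below $d$ and is covered by (i). So assume $M_0\ge1$.

Give all groups the same probability

$$p\in\Big[p_0,\ p_0+\frac1{20\sqrt{k\nu T}}\Big]\subset\Big[0,\frac1{4k}\Big].$$

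In the independent setting each group tosses its own coin. In the general setting all groups share one coin per round. There are $\nu T$ coins in either case. Their divergence from the law with $p=p_0$ is at most $10k\nu T(p-p_0)^2\le1/40$, so the total variation is at most $1/8$.

By (6), $A^k=z(p)\mathbf 1\mathbf 1^\top/N$, where $z(p)=(1-p+p^2)^k$. On our interval $|z'(p)|\ge3k/8$. So the range of $z$ contains points $z_1,\dots,z_{M_0}$ whose pairwise distances are at least

$$\delta_0=\frac1{60M_0}\sqrt{\frac k{\nu T}} .$$

Let $K=\min(M_0d,N)$ and $\Delta=\frac1{60}\sqrt{K/T}$. The choice of $M_0$ gives $\Delta\le\Lambda\delta_0$. Label $K$ groups by distinct pairs $(j,i)\in[M_0]\times[d]$, and set

$$g(B,(j,i),x)=\Big(\Delta-\Lambda\big|\,\|B\|_2-z_j\big|\Big)_+e_i .\tag{7}$$

This map is $\Lambda$-Lipschitz. In the instance with $z(p)=z_j$ and $\theta=e_i$, group $(j,i)$ has mean $\Delta$ and all others have mean zero. Lemma 5.5 gives regret at least $\sqrt{KT}/240$. Moreover, $M_0d\ge\frac12(\Lambda^2d^2k/\nu)^{1/3}$.

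*(iii) The term $\Lambda^2d/k$.* This construction has independent groups, so it applies in both settings. By random choice and Hoeffding's inequality, there exist:

- words $\varphi^1,\dots,\varphi^N\in\{0,\frac12\}^N$, any two of which differ in at least $N/4$ places;
- unit vectors $v_1,\dots,v_N\in\mathbb R^d$ with $|\langle v_a,v_c\rangle|\le\gamma:=\min\{1,\sqrt{6\log N/d}\}$ for $a\ne c$.

Under prior $a$, set $\theta=v_a$ and draw $p_c\sim\Pi_{\varphi^a_c}$ independently for each group. By Lemma 5.6, the context laws under any two priors are within total variation $2/N\le1/8$.

Let $\Omega_a$ be the set of matrices $A(p)^k$ that can arise under prior $a$. By Lemma 5.7, these sets are at least $b/100$ apart in operator norm. Therefore at most one of the functions

$$\tau_a(B)=\big(1-200\operatorname{dist}(B,\Omega_a)/b\big)_+$$

is positive at any $B$. Define

$$\Delta=\min\Big\{\frac{\Lambda b}{400\gamma},\ \frac14\sqrt{\frac NT}\Big\},\qquad g(B,c,x)=\Delta\Big(v_c-\sum_{a\ne c}\tau_a(B)\langle v_c,v_a\rangle v_a\Big).$$

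Then $\|g\|\le\Delta$. At most two summands differ between any two matrices, so $g$ has Lipschitz constant at most $400\Delta\gamma/b\le\Lambda$.

Under prior $a$ we have $\tau_a(A^k)=1$. Group $a$ thus has mean $\Delta$, and for every other group the two terms of $\langle g,v_a\rangle$ cancel. Lemma 5.5 gives regret at least

$$\frac{\Delta T}4\ge\frac1C\min\Big\{\frac{\Lambda\sqrt{dT/k}}{(\log N)^{3/2}},\ \sqrt{NT}\Big\}.$$

The largest of the three bounds proves the theorem. ∎

When $N\ge\Gamma$, Theorems 5.4 and 5.8 match up to logarithms. In particular, estimating the graph costs only logarithmic factors over $\sqrt{dT}$ when

$$\Lambda^2\le k\le d\nu/\Lambda^2 .$$

Below this range the regret grows by the factor $\Lambda/\sqrt k$, and above it by the factor $(\Lambda^2k/(d\nu))^{1/6}$.

**Corollary 5.9.** *There is no constant $C$ such that Assumption 3.1 implies $R^*(T)\le C\ell^C(d+\Lambda k)\sqrt T$. This holds already for $k=1$ in the independent setting.*

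**Proof.** Take $k=1$, $\Lambda=d$, $N=3d^3$ and $T=N^2$. Theorem 5.8 gives $R^*(T)=\Omega(d^{3/2}\sqrt T/(\log d)^{3/2})$. The proposed bound is $d\sqrt T$ times a power of $\log d$. Let $d\to\infty$. ∎

The corollary points to a missing step in [1]. Lemma 5.3 there applies the confidence ellipsoid of [2] as if past rewards had been generated with the estimated graph. They were generated with the true graph, so the graph error also enters the regression. Construction (iii) shows that this effect cannot be ignored without a further property of the features.

### 5.4 Features That Read One Row

The network of [1] has such a property, although its regret proof does not use it. Call $g$ *row-local* if

$$\|g(B,c,x)-g(B',c,x)\|\le\Lambda\|B_{c,:}-B'_{c,:}\|_2 .$$

Put $\Lambda_0=\Lambda/\sqrt N$ and

$$\Gamma_{\rm row}=d+\Lambda_0^2d+(\Lambda_0^2d^2k/\nu)^{1/3}.$$

**Theorem 5.10.** *Restrict Assumption 3.1 to row-local features.*

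1. *If $T\ge k\nu$, Curve-UCB with retuned parameters has regret at most $C\ell^4\sqrt{\Gamma_{\rm row}T}$.*
2. *Let $d\ge2$, $N\ge N_0$ and $T\ge kN$. If $k=1$ or $\Lambda_0\le1$, the minimax regret is at least $\sqrt{\min(\Gamma_{\rm row},N)T}/(C(\log N)^{3/2})$.*

**Proof.** *Upper bound.* Let $H_z(y)=F_z(y)/y$, extended to an odd function. It is bounded and Lipschitz with absolute constants, and $|H_z-H_{z'}|\le2|z-z'|$. Let $H_z(\Phi)$ denote the upper right block of $H_z(X)$.

By the singular value decomposition, row $c$ of $F_z(A^{1/2})$ is $N^{-1/2}H_z(\Phi)\mu_c$. The same identity holds with hats. So every row of $\widehat B(z)$ is $(2/\sqrt N)$-Lipschitz in $z$. By (1), (2) and a union bound, with probability at least $1-CT^{-2}$, every row of $\widehat B(z^*)-A^k$ has norm at most

$$\frac C{\sqrt N}\Big(\|E\|_F+\max_c\|\hat\mu_c-\mu_c\|\Big)\le C\sqrt{\frac\ell{Nn}} .$$

Now use $\eta=2\Lambda_0\delta$ and $\varepsilon_n=C_0\Lambda_0\sqrt{\ell/n}$, and replace $\Lambda$ by $\Lambda_0$ in $M$. Lemmas 5.2 and 5.3 and the proof of Theorem 5.4 apply with these values and give the claim.

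*Lower bound.* Construction (i) is row-local. In construction (ii), replace $\Lambda$ by $\Lambda_0$, and replace $\|B\|_2$ in (7) by the sum of the group's own row. This sum equals $z(p)$ at $B=A^k$, and it is $\sqrt N$-Lipschitz in the row. We obtain the first and third terms of $\Gamma_{\rm row}$, which suffices if $\Lambda_0\le1$.

It remains to obtain the middle term for $k=1$. Let $K=\lfloor N/2\rfloor$, and give the groups $j>K$ probability $p_j=0$. For $c\le K$, put

$$P_c(B)=2-\frac{2N}{N-K}\sum_{j>K}B_{cj}.$$

This is $3\sqrt N$-Lipschitz in row $c$, and $P_c(A(p))=p_c$ by (6). Choose the $v_c$ and $\gamma$ as in (iii), but in dimension $d-1$. For $c\le K$, set

$$g(B,c,x)=\Delta\Big(v_c,\ \gamma\sin\frac{2\pi(P_c(B)-p_0)}b\Big),\qquad \Delta=\min\Big\{\frac{\Lambda_0b}{20\gamma},\ \frac14\sqrt{\frac KT}\Big\}.$$

This map is row-local with constant at most $\Lambda$.

Under prior $a$, let $\theta=(v_a,-1)/\sqrt2$ and draw $p_c\sim\Pi_{\varphi_c}$ independently for $c\le K$. Choose $\varphi_a=0$, and for $c\ne a$ choose $\varphi_c$ so that $\gamma\sin(2\pi\varphi_c)=\langle v_c,v_a\rangle$. Group $a$ then has mean $\Delta/\sqrt2$, and all others have mean zero. Lemmas 5.5 and 5.6 finish the proof. ∎

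If $N\ge d$, then

$$\sqrt{\Gamma_{\rm row}}\le\sqrt d+\Lambda+(\Lambda^2dk)^{1/6}\le2(d+\Lambda k).$$

So for fixed row-local features, Curve-UCB attains the rate stated in [1] and improves its dependence on $d$, $k$ and $N$.

## 6 Conclusion

With enough groups and rounds, we determined up to logarithms the minimax regret under the assumptions used to analyze AGG-UCB. The number of hops enters through a term of order $k^{-1/2}$ and a term of order $k^{1/6}$, and both interact with the effective dimension.

The results concern the unnormalized adjacency matrix analyzed in [1], with every group present in every round. They do not cover the normalized matrix used in its implementation. The lower bounds use feature maps that depend on $T$, so a particular network may admit smaller regret. The exact rate remains open for $N<\Gamma$, and in general for row-local features with $k\ge2$ and $\Lambda>\sqrt N$.
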